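# Constraint Unlearnability from the Intermediate Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Tan proved that, without an architectural inductive bias, the parameters at which a real-analytic network satisfies a pointwise constraint form a null subset of the interpolating manifold. Their proof continues an analytic function across that manifold. We give a simpler proof with a stronger conclusion. By the intermediate value theorem, a scalar network that satisfies the constraint is constant. The labels are then also fitted by a network with zero weights, whose Jacobian has rank one. Under the standing regular value hypothesis, the satisfying set is therefore empty as soon as there are two training points, and the one-point case takes a few more lines. Connectivity of the manifold is not needed. We also prove the accompanying theorem on attraction basins without the stable manifold theorem, and we prove both statements for vector-valued outputs and arbitrary analytic architectures under the original hypotheses.

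**Keywords:** neural networks; pointwise constraints; intermediate value theorem; regular values; gradient flow

**MSC:** 68T07; 26E05

## 1. Introduction

A constraint on the outputs of a neural network can be built into the architecture or left to be learned from data. Qi & Tan [1] showed that the second option almost never gives exact satisfaction. Their Main Theorem [1, Theorem 3] concerns a scalar network $f_\theta$ and an analytic constraint $g(f_\theta(x))=0$. It says that the parameters satisfying the constraint at every input have measure zero in the manifold $M$ of interpolating parameters. How much analysis does this statement need?

Take the constraint $f_\theta(x)^2=1$. A continuous function on a connected domain cannot pass from $-1$ to $1$ without violating it, so only constant networks satisfy it. The same is true of every nontrivial analytic constraint on one output.

We turn this observation into a complete proof. A constant network fits only constant labels, and one derivative at zero weights shows that two or more equal labels are never a regular value. If there is only one label, $M$ is an explicit graph and the claim can be checked along straight lines.

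The paper contains (1) this proof of the Main Theorem, which also removes the connectivity assumption, and (2) proofs of the attraction basin theorem [1, Theorem 4] and of the vector-valued extension [1, Section 4.4] that use no invariant manifold theory. Section 2 credits earlier work and Section 3 fixes the setting. The proofs are in Section 4, and Section 5 compares them with the original ones.

## 2. Related Work

The theorems reproved here are due to Qi & Tan [1], whose proof is the only earlier one we know. They evaluate the constraint at an extra test input, use interpolation to find a parameter at which it fails, and apply the identity theorem on the connected analytic manifold $M$. Their setting rests on Cooper [2], who showed that $M$ is generically a manifold, and on the interpolation theorem of Constantinescu & Popescu [3]. We use the test-input construction of [1] in Section 4.4, and a variant of it for a single training point. Our argument for two or more points is different.

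The zero set of a nonzero analytic function is null. The proof sketched in [1] uses induction on the dimension, and Mityagin [4] gave a short proof through the implicit function theorem. Where we need this fact, we prove it by restricting to lines. We regard that device as folklore; Moshkovitz [5] used a finite-field analogue. The degeneracy of networks with vanishing weights is also familiar, for example from Fukumizu [6]. Our observation is that this degeneracy and the intermediate value theorem together settle the Main Theorem.

For the dynamics, [1] invokes an analytic form of the stable manifold theorem, citing Hirsch, Pugh & Shub [7]. Falconer [8] derived differentiability of limit maps from the same theory, and Boumal, Criscitiello & Rebjock [9] use his result for gradient flows. Lemma 3 below instead uses the exponential decay estimate that goes back to Polyak [10], in the least-squares form found in Oymak & Soltanolkotabi [11]. We apply it to complex initial values, which is a classical way of proving analyticity.

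## 3. Preliminaries

### 3.1. Zeros of Real-Analytic Functions

Throughout, "analytic" means real-analytic. A subset of a $d$-dimensional submanifold is *null* if its $d$-dimensional Hausdorff measure is zero, or equivalently if it is Lebesgue null in every chart. A $C^1$ map between manifolds of the same dimension sends null sets to null sets.

We take only one fact about zeros for granted [12]:

**(Z)** *An analytic function on an open interval is either identically zero or has at most countably many zeros.*

**Lemma 1.** *If $u\not\equiv0$ is analytic on an open convex set $D\subseteq\mathbb R^d$, then $u^{-1}(0)$ is null.*

**Proof.** Choose $z$ with $u(z)\neq0$. By (Z), each line through $z$ contains at most countably many zeros of $u$. Integrate the indicator of $u^{-1}(0)$ in polar coordinates centered at $z$. □

The Main Theorem uses Lemma 1 only when there is a single training point.

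### 3.2. Networks and the Interpolating Manifold

Let $\Omega\subseteq\mathbb R^n$ be open and connected. A feedforward network with scalar output has the form

$$f_\theta(x)=a\cdot\psi_w(x)+b,\qquad \theta=(w,a,b)\in\mathbb R^p. \tag{1}$$

Here $\psi_w$ is a composition of one or more hidden layers $z\mapsto\sigma(Wz+\beta)$ with analytic activations, and $w$ lists their weights and biases. Depth and widths are arbitrary, and hidden weights may be shared. At $w=0$, the vector $\psi_0$ does not depend on $x$. Section 4.4 covers all other analytic architectures and all open parameter domains.

Fix distinct inputs $x_1,\dots,x_m\in\Omega$ and labels $y=(y_1,\dots,y_m)$, where $1\le m<p$. Put

$$F(\theta)=(f_\theta(x_1),\dots,f_\theta(x_m)),\qquad M=F^{-1}(y),\qquad L(\theta)=\tfrac12|F(\theta)-y|^2.$$

We keep the standing hypothesis of [1, Section 3.2], which makes $M$ a manifold of dimension $p-m$:

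**(R)** *$y$ is a regular value of $F$; that is, $DF(\theta)$ has full row rank at every $\theta\in M$.*

The theorem of [1] is false without (R), as Section 5.2 shows.

**Assumption 1** (Interpolation Capacity)**.** *Arbitrary outputs at any $m+1$ distinct inputs are attained by some $f_\theta$.*

## 4. Constraint Unlearnability

Let $g:\mathbb R\to\mathbb R$ be analytic, and set

$$M_{\rm good}=\{\theta\in M: g(f_\theta(x))=0\text{ for all }x\in\Omega\}.$$

Following [1], the architecture is *without inductive bias* for $g$ if $g(f_\theta(x))\ne0$ for some $\theta$ and $x$. We assume this from now on, and use only its consequence $g\not\equiv0$.

**Assumption 2** (Connectivity)**.** *$M$ is connected.*

The Main Theorem of [1] states that $M_{\rm good}$ is null in $M$ if Assumptions 1 and 2 hold and $g(y_i)=0$ for all $i$. We never need the condition on the labels, and we need Assumption 2 only in Section 4.4.

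### 4.1. Satisfying Networks Are Constant

**Proposition 1.** *If $g\circ f_\theta\equiv0$ on $\Omega$, then $f_\theta$ is constant on $\Omega$.*

**Proof.** By the intermediate value theorem, $f_\theta(\Omega)$ is an interval. It lies in $g^{-1}(0)$, which is countable by (Z), so it is a point. □

### 4.2. Size of the Satisfying Set

**Theorem 1** (Main Theorem)**.** *Under Assumption 1, $M_{\rm good}$ is null in $M$. If $m\ge2$, then $M_{\rm good}$ is empty, even without Assumption 1.*

**Proof.** Suppose that $M_{\rm good}\neq\varnothing$. By Proposition 1, all labels equal one number $c$, so $\theta^\circ=(0,0,c)$ belongs to $M$. By (1), every row of $DF(\theta^\circ)$ equals $(0,\psi_0,1)$. Hence (R) forces $m=1$.

For $m=1$, the manifold $M$ is the graph $b=y_1-a\cdot\psi_w(x_1)$ over $(w,a)\in\mathbb R^{p-1}$. Fix $x_0\in\Omega\setminus\{x_1\}$. By Proposition 1, $M_{\rm good}$ lies over the zero set of the analytic function

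$$u(w,a)=a\cdot\big(\psi_w(x_0)-\psi_w(x_1)\big)=f_\theta(x_0)-f_\theta(x_1).$$

Assumption 1 gives $u\not\equiv0$, so this zero set is null by Lemma 1. □

### 4.3. The Attraction Basin

For $S\subseteq M$, let $B(S)$ be the set of initial values from which the gradient flow $\dot\theta=-\nabla L(\theta)$ converges to a point of $S$.

**Assumption 3** (Convergence)**.** *Almost every parameter belongs to $B(M)$.*

In [1], $B(M_{\rm good})$ is defined through $\omega$-limit sets and Assumption 3 is imposed. The two definitions agree inside $B(M)$, so under that assumption they differ by a null set. The next result therefore implies [1, Theorem 4].

**Theorem 2** (Attraction Basin)**.** *Under Assumption 1, $B(M_{\rm good})$ is null in $\mathbb R^p$.*

**Proof.** For $m\ge2$ the set is empty, so let $m=1$. Then $F$ is scalar and $\dot\theta=-(F-y_1)\nabla F$. Since $\partial F/\partial b=1$, this gives $\dot\theta=\dot b\,\nabla F(\theta)$. If $\Psi_s$ denotes the local flow of $\nabla F$, uniqueness of solutions yields

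$$\theta(t)=\Psi_{b(t)-b(0)}(\theta(0)). \tag{2}$$

Suppose that $\theta(t)\to\bar\theta\in M_{\rm good}$. The trajectory is bounded, so $b(t)-b(0)$ cannot approach a finite endpoint of the interval of existence of the $\Psi$-orbit. Thus (2) holds for all $t$ and passes to the limit, and $\theta(0)=\Psi_s(\bar\theta)$ for some $s$.

The map $(s,\theta)\mapsto\Psi_s(\theta)$ is $C^1$ on an open subset of the $p$-dimensional manifold $\mathbb R\times M$. We have shown that $B(M_{\rm good})$ lies in the image of $\mathbb R\times M_{\rm good}$, which is a null set by Theorem 1. □

To conclude that the constraint fails at almost every input, we extend Lemma 1 to connected sets.

**Lemma 2.** *If $u\not\equiv0$ is analytic on a connected analytic submanifold $X$ of a Euclidean space, then $u^{-1}(0)$ is null in $X$.*

**Proof.** Cover $X$ by countably many open coordinate balls. By Lemma 1, on each ball $u$ vanishes either identically or only on a null set. Balls of different kinds cannot meet, because a nonempty open set is not null. As $X$ is connected and $u\not\equiv0$, all balls are of the second kind. □

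**Corollary 1** (Constraint Unlearnability)**.** *Under Assumptions 1 and 3, gradient flow from an absolutely continuous initialization converges almost surely to a parameter in $M$ that violates the constraint at almost every $x\in\Omega$.*

**Proof.** By Theorem 2, the limit $\theta$ lies in $M\setminus M_{\rm good}$ almost surely. Apply Lemma 2 to $g\circ f_\theta$ on $\Omega$. □

### 4.4. Extension to Vector-Valued Outputs and General Architectures

We now drop the form (1). Let $\Theta\subseteq\mathbb R^p$ be open and $k\geq1$, and let $f_\theta(x)\in\mathbb R^k$ be analytic in $\theta\in\Theta$ and in $x\in\Omega$. Let $g:\mathbb R^k\to\mathbb R$ be analytic. The map $F$ now takes values in $\mathbb R^{mk}$, where $p>mk$. The definitions, hypothesis (R) and the absence of inductive bias are as before.

This subsection uses three further textbook facts.

- A regular level set of an analytic map is an analytic submanifold [12].
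- The time-$t$ map of an analytic (respectively, holomorphic) vector field has open domain and is analytic (respectively, holomorphic) [13].
- A uniform limit of holomorphic maps is holomorphic [14].

**Lemma 3.** *The set $B(M)$ is open, and the map $\pi$ sending an initial value in $B(M)$ to its limit is analytic.*

**Proof.** Fix $\bar\theta\in M$. Extend $r=F-y$ to complex arguments near $\bar\theta$ by its power series, and write $J=Dr$. By (R), the matrix $JJ^\top$ is real and positive definite at $\bar\theta$; here $\top$ denotes transposition without conjugation. By continuity, there are $\rho,\lambda,C>0$ such that on the complex ball $|z-\bar\theta|\le\rho$,

$$\|J^\top\|\le C,\qquad \operatorname{Re}\big(v^*JJ^\top v\big)\ge\lambda|v|^2\quad\text{for all }v\in\mathbb C^{mk}.$$

The gradient flow extends to complex initial values as $\dot z=-J^\top r$, with time still real. Along it $\dot r=-JJ^\top r$, so $\frac{d}{dt}|r|^2\le-2\lambda|r|^2$ while the solution stays in the ball. During that time,

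$$|r(z(t))|\le e^{-\lambda t}|r(z(0))|,\qquad |\dot z(t)|\le Ce^{-\lambda t}|r(z(0))|. \tag{3}$$

Let $U$ be the open neighborhood of $\bar\theta$ in the ball defined by $|z-\bar\theta|+C|r(z)|/\lambda<\rho$. By (3), solutions starting in $U$ never reach the boundary of the ball, and they converge to zeros of $r$ uniformly on $U$. The limit is thus a holomorphic function of the initial value. Restricting to real points, we find that $U\cap\mathbb R^p\subseteq B(M)$ and that $\pi$ is analytic there.

Finally, let $\theta\in B(M)$ and take $\bar\theta=\pi(\theta)$. For some $T$, the time-$T$ map $\Phi_T$ of the gradient flow sends $\theta$, and hence a neighborhood of $\theta$, into $U$. This neighborhood lies in $B(M)$, and on it $\pi=\pi\circ\Phi_T$ is analytic. □

**Theorem 3.** *In this setting, under Assumptions 1 and 2, $M_{\rm good}$ is null in $M$ and $B(M_{\rm good})$ is null in $\mathbb R^p$. If Assumption 3 also holds, so does the conclusion of Corollary 1.*

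**Proof.** As in [1], take a new input $x_0$ and put $h(\theta)=g(f_\theta(x_0))$. Then $h$ vanishes on $M_{\rm good}$. It does not vanish on all of $M$, because Assumption 1 lets us fit the data together with a value at $x_0$ outside $g^{-1}(0)$.

The manifold $M$ is connected. So is the open set $B(M)\supseteq M$, since each of its points is joined to $M$ by its trajectory together with the limit point. Moreover, $h\circ\pi=h$ on $M$, and $h\circ\pi$ vanishes on $B(M_{\rm good})$. Apply Lemma 2 to $h$ on $M$ and to $h\circ\pi$ on $B(M)$. The last assertion follows as in Corollary 1. □

## 5. Discussion

### 5.1. Comparison of the Proofs

The proof of the Main Theorem in [1] needs the analytic implicit function theorem, the identity theorem in several variables, its transfer to $M$, and the connectivity of $M$. For $m\ge2$, Theorem 1 replaces all four by the one-variable fact (Z), the intermediate value theorem and one derivative. The case $m=1$ adds one integration in polar coordinates.

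For the basin, [1] also uses Morse–Bott nondegeneracy, an analytic stable manifold theorem and the submersion property of the limit map. These are replaced by the change of time (2) for scalar networks, and by the estimate (3) in general.

The argument also bears on two questions left open in [1, Section 5.3]. Under (R) and Assumption 1, no component of $M$ can consist entirely of satisfying parameters for a network of the form (1). Furthermore, Proposition 1 uses only the continuity of $f_\theta$. Hence $M_{\rm good}$ is empty for scalar ReLU networks whenever two labels differ, with no regularity hypothesis.

### 5.2. The Regular Value Hypothesis

Our use of (R) does not weaken the theorem, because (R) cannot be omitted from it. Take $\Omega=\mathbb R$, $g(z)=z$, $m=2$, $y=(0,0)$ and

$$f_\theta(x)=a\,\sigma(vx+\beta)+b,\qquad \sigma(t)=t^3-t,$$

so that $p=4$. Every cubic with two distinct real critical points has this form: choose $vx+\beta$ to send them to $\pm1/\sqrt3$, and compare derivatives. Any data at three distinct inputs $t_1,t_2,t_3$ lie on such a cubic, obtained by adding a large multiple of $\prod_i(x-t_i)$ to the Lagrange interpolant. Thus Assumption 1 holds.

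Assumption 2 holds as well, since shrinking $(a,b)$ joins every point of $M$, within $M$, to the plane $\{a=b=0\}$. That plane lies in $M_{\rm good}$ and has positive Hausdorff measure in dimension $p-m=2$.

### 5.3. Limitations

Proposition 1 is specific to one output, because the zero set of $g$ can contain curves when $k\ge2$. For such outputs we keep the connectivity assumption, and the statement about $M_{\rm good}$ in Theorem 3 follows the strategy of [1]. The simplification there lies in the proofs of Lemmas 2 and 3.

Sard's theorem does not supply (R) for labels consistent with the constraint, since those label vectors themselves form a null set. It remains a hypothesis both here and in [1]. Finally, our dynamical results concern gradient flow; we do not treat the remark on discrete gradient descent in [1].

## 6. Conclusions

Constraint unlearnability for scalar feedforward networks has an elementary cause. Only constant networks satisfy a nontrivial analytic constraint, and they cannot fit a regular label vector with two or more entries. For vector-valued outputs, restriction to lines and one exponential decay estimate give both the static and the dynamical theorem. Whether connectivity can also be removed for vector-valued feedforward networks is not decided here.
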